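# ON THE DISCRETIZATION OF TWO-SIDED INEQUALITY CONSTRAINTS WHOSE BOUNDS MAY TOUCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive definite spline functional of order $m\ge2$ is minimized on $[0,1]$ subject to $\alpha\le f\le\beta$. The bounds $\alpha\le\beta$ have $m+1$ bounded derivatives and may touch in any way; no constraint qualification is assumed. When the constraints are imposed only at $n+1$ Chebyshev nodes, the error in the energy norm is shown to be $O(n^{-1/2})$. For equally spaced nodes it is $O(n^{-1/2})$ if $m=2$ and $O(n^{-1/4})$ if $m\ge3$. Examples with polynomial bounds, for the functional of polynomial splines, show that each of these orders is attained.

**1. Introduction.** Wahba [12] obtained convergence rates for Daniel's method [2] of computing constrained splines. In this method a continuum of linear inequalities is replaced by finitely many, and the resulting quadratic program is solved as in Ritter [8]. Her main example is the functional

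$$J(f)=\|f\|^2=\sum_{j=0}^{m-1}\lambda_j f^{(j)}(0)^2+\int_0^1(L_mf)^2,\qquad L_mf=\sum_{j=0}^m a_jf^{(j)},\tag{1.1}$$

on $W^{m,2}[0,1]$. We take $m\ge2$, $\lambda_j>0$, and $a_j\in C^\infty[0,1]$ with $a_m$ nowhere zero. The constraints of Ritter and Daniel are two-sided, the simplest being

$$\alpha(t)\le f(t)\le\beta(t),\qquad 0\le t\le1.\tag{1.2}$$

Wahba's rates are for one-sided constraints such as $0<\alpha\le f$. For smooth $\alpha$ and mesh width $\Delta$ they are $O(\Delta^{3/4})$ if $m=2$ and $O(\Delta)$ if $m\ge3$. Her proof makes the discrete solution feasible by multiplying it by a number slightly greater than 1. If $\alpha<\beta$ everywhere, mixing it with $(\alpha+\beta)/2$ does the same for (1.2). If the bounds touch, neither device is available, and the Lagrange multiplier need not be a measure. We ask whether smoothness of the bounds alone still gives a rate, and what that rate is.

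The later estimates known to us do not cover this case. Still's rates for semi-infinite programs [10] assume a constraint qualification. The estimates of Brenner, Sung, Zhang and Zhang for plates [1] assume separated obstacles. The general bound of Grammont, Bachoc and López-Lopera for a related kernel scheme [7] contains the distance from an interpolant to the feasible set, and they leave its rate of decay open. For $m=1$ feasibility can be restored by truncation, but truncation does not preserve $W^{m,2}$ when $m\ge2$.

Let $\alpha\le\beta$, and let $f^*$ minimize $J$ subject to (1.2). Let $f_n^*$ minimize $J$ subject to the same inequalities at the nodes $0=t_0<\dots<t_n=1$. Write $t_i=\sin^2(\theta_i/2)$ with $0\le\theta_i\le\pi$, and put

$$\Delta=\max_i(t_{i+1}-t_i),\qquad \Theta=\max_i(\theta_{i+1}-\theta_i).\tag{1.3}$$

The angular mesh $\Theta$ is familiar from the work of Ehlich and Zeller on polynomials [5]. We always have $\Theta\le\pi\sqrt\Delta$, and the Chebyshev nodes $\theta_i=i\pi/n$ have $\Theta=\pi/n$.

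Section 2 contains preliminary bounds. In Section 3 we solve two problems explicitly and obtain

**Theorem 1.** *Let $L_mf=f^{(m)}$. There is a $c>0$, depending only on $J$, with the following properties.*

*i) Let $m\ge3$, $\alpha(t)=t^{m-1}(1-t)$ and $\beta(t)=t^{m-1}(3-t)$. For large $n$, the error $\|f_n^*-f^*\|$ is at least $cn^{-1/4}$ for equally spaced nodes and at least $cn^{-1/2}$ for Chebyshev nodes.*

*ii) Let $m$ be even and $0<\xi<1$. There are polynomials $\alpha\le\beta$ of degree at most $m$, touching only at $\xi$ and with coefficients bounded independently of $\xi$, such that $\|f_n^*-f^*\|\ge c\Delta^{1/2}$ whenever $\xi$ is the midpoint of a longest cell.*

Sections 4 and 5 prove the main result. We write $\|f\|_{k,\infty}=\max_{j\le k}\|f^{(j)}\|_\infty$.

**Theorem 2.** *Let $m\ge2$, $\alpha\le\beta$, and $A=\|\alpha\|_{m+1,\infty}+\|\beta\|_{m+1,\infty}<\infty$.*

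*i) With $C$ depending only on $J$,*
$$\|f_n^*-f^*\|^2\le J(f^*)-J(f_n^*)\le CA^2\,\Theta.\tag{1.4}$$

*ii) If $m=2$, then $\Theta$ may be replaced by $\Delta$.*

*iii) If $\beta-\alpha\ge\gamma A>0$ at $0$ and at $1$, then $\Theta$ may be replaced by $\Delta$, with $C$ depending also on $\gamma$.*

Take $\xi=\frac12$ and $n$ odd in Theorem 1 ii). The two theorems then give the exact worst-case orders for $L_mf=f^{(m)}$:

| | equally spaced nodes | Chebyshev nodes |
|---|---|---|
| $m=2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $m\ge3$ | $n^{-1/4}$ | $n^{-1/2}$ |

For even $m$, no nodes chosen independently of the bounds improve on $n^{-1/2}$. We do not know whether the norm estimate in Theorem 2 iii) is sharp for odd $m$.

The bounds may touch to infinite order, on intervals, or on a Cantor set, and the constant in (1.4) is unaffected. Nor do the exponents continue to fall as $m$ grows. This may be contrasted with Sturm's error bounds for linear matrix inequalities [11], where each further degree of singularity halves the exponent. The main step is Lemma 3, which shows that rapid alternation between the bounds forces their gap to be flat enough to offset the size of the multiplier.

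**2. Reduction to a problem with bounded derivatives.** We write $X\lesssim Y$ for $X\le CY$, and $X\approx Y$ if also $Y\lesssim X$. On an interval of length $\ell$ we have the standard inequality

$$\ell^j\|f^{(j)}\|_\infty\lesssim\|f\|_\infty+\ell^k\|f^{(k)}\|_\infty,\qquad j<k\le m+1.\tag{2.1}$$

After multiplying $f,\alpha,\beta$ by $|a_m|$ we may suppose that $a_m=1$. The sum in (1.1) becomes another positive definite form in the same derivatives. Expanding $\eta^{(j)}$, $j<m$, about $0$ with integral remainder, we write the inner product of $J$ as

$$\langle f,\eta\rangle=\int_0^1(f^{(m)}+\Phi_f)\,\eta^{(m)}+\sum_{j<m}c_j(f)\,\eta^{(j)}(0),\tag{2.2}$$

where
$$\Phi_f(t)=\sum_{j<m}\Big[a_j(t)f^{(j)}(t)+\int_t^1\frac{(x-t)^{m-1-j}}{(m-1-j)!}\,a_j\,L_mf\,dx\Big].$$
Thus $\|\Phi_f\|_\infty+\sum|c_j(f)|\lesssim\|f\|$ and $\|\Phi_f'\|_\infty\lesssim\|f\|_{m,\infty}$.

Shadrin's theorem [9] states that the $L^2$ projection onto splines of degree less than $m$ is bounded in $L^\infty$, by a constant independent of the knots. Our first lemma is a direct consequence.

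**Lemma 1.** *Let $a\le0\le b$ be extended real functions on a compact interval, and let $\varphi\in L^\infty$. If $u$ minimizes $\int(u^{(m)}+\varphi)^2$ over $W_0^{m,2}$ subject to $a\le u\le b$, then $\|u^{(m)}\|_\infty\le C_m\|\varphi\|_\infty$.*

Proof. Suppose first that there are finitely many constraints, and let $u_\tau$ be the solution for $\tau\varphi$, $0\le\tau\le1$. It is continuous and piecewise affine in $\tau$, and $u_0=0$. Consider a piece with constant active set $Z$, and let
$$V=\{\eta^{(m)}:\eta\in W_0^{m,2},\ \eta|_Z=0\}.$$
The $\tau$-derivative satisfies $\dot u^{(m)}\in V$ and $\dot u^{(m)}+\varphi\in V^\perp$. Since $V^\perp$ is the space of splines with knots $Z$, Shadrin's theorem gives $\|\dot u^{(m)}\|_\infty\le C_m\|\varphi\|_\infty$. Integrate in $\tau$.

In general, by separability, countably many of the constraints define the feasible set. The solutions for the first $k$ of them converge to $u$ in $W^{m,2}$, and the bound passes to the limit. ∎

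If $0\le u\le w$, call a measure $\mu$ *complementary* when $\mu^+$ is carried by $\{u=0\}$ and $\mu^-$ by $\{u=w\}$.

**Lemma 2.** *i) Let $w\ge0$. If $f$ minimizes $J$ subject to $\alpha\le f\le\alpha+w$ on any subset of $[0,1]$, then $\|f\|_{m,\infty}\lesssim\|\alpha\|_{m,\infty}$.*

*ii) Let $u\in W^{m,\infty}[-3,3]$ and $0\le u\le w$. Suppose that $\mu$ is complementary and that*
$$\int\eta\,d\mu=\int(u^{(m)}+\varphi)\,\eta^{(m)}\tag{2.3}$$
*for all $\eta\in W^{m,2}$ compactly supported in $(-3,3)$. Then $|u^{(j)}|\lesssim\|u\|_\infty+\|\varphi\|_\infty$ on $[-2,2]$ for $j\le m$.*

Proof. i) We have $\|f\|\le\|\alpha\|$. Extend $u=f-\alpha$ by Hermite polynomials to an element of $W_0^{m,2}[-1,2]$. For $\eta$ in this space, $\eta^{(j)}(0)$ is the integral of $\eta^{(m)}$ against a polynomial on $[-1,0]$. So (2.2) equals $\int_{-1}^2(u^{(m)}+\varphi)\eta^{(m)}$ for some $\varphi$ with $\|\varphi\|_\infty\lesssim\|\alpha\|_{m,\infty}$. The variational inequality for $f$ now identifies $u$ as a minimizer in Lemma 1.

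ii) For $2\le r<R\le3$, let $\chi\ge0$ be a cutoff equal to 1 on $[-r,r]$ and supported in $(-R,R)$. Insert $\chi\eta$ in (2.3), with $\eta\in W_0^{m,2}[-3,3]$. Integrate by parts once in each term $u^{(m)}\chi^{(j)}\eta^{(m-j)}$ with $j\ge1$. By $L^1$–$L^\infty$ duality,
$$\int\eta\chi\,d\mu=\int\big((\chi u)^{(m)}+\tilde\varphi\big)\eta^{(m)},\qquad \|\tilde\varphi\|_\infty\lesssim\frac{\|u\|_{W^{m-1,\infty}[-R,R]}+\|\varphi\|_\infty}{(R-r)^{m+1}}.$$
Thus $\chi u$ is a minimizer in Lemma 1 for the bounds $0$ and $\chi w$.

Put $G(r)=\|u^{(m)}\|_{L^\infty[-r,r]}$. Lemma 1, together with (2.1) on short intervals, gives
$$G(r)\le\tfrac12G(R)+C(R-r)^{-m(m+1)}(\|u\|_\infty+\|\varphi\|_\infty).$$
Iterate along $r_i=3-q^i$, where $\frac12<q^{m(m+1)}<1$. This bounds $G(2)$, and (2.1) bounds the lower derivatives. ∎

**3. Two problems whose solutions are explicit.** We prove Theorem 1. In this section $L_mf=f^{(m)}$.

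Proof of i). Every feasible $f$ has $f^{(j)}(0)=0$ for $j\le m-2$ and $f^{(m-1)}(0)\ge(m-1)!$. Hence $f^*(t)=t^{m-1}$. Moreover $\langle f^*,\eta\rangle$ is a fixed multiple $b>0$ of the Taylor coefficient of $t^{m-1}$ in $\eta$.

Put $e_n=f_n^*-f^*$ and $\varepsilon=\sqrt{t_1}$, and write $\|e_n\|^2=\kappa\varepsilon$. It suffices to show that $\kappa\gtrsim1$, so suppose that $\kappa\le1$.

The Taylor polynomial $\sum_{j<m}b_jt^j$ of $e_n$ differs from $e_n$ by at most $\sqrt\varepsilon\,t^{m-1/2}$. At the nodes, $-t^m\le e_n(t)\le2t^{m-1}$. For both families of nodes, $t_1,\dots,t_m$ and their differences are of order $\varepsilon^2$. Interpolation at these points gives $|b_j|\lesssim\varepsilon^{2(m-1-j)}$. The lower constraint at a node $t\approx\varepsilon$ then gives

$$b_{m-1}\ge-K\varepsilon,\tag{3.1}$$

with $K\ge1$ independent of $n$ and $\kappa$.

Let $0\le\chi\le1$ be smooth, equal to 1 on $[0,1]$ and to 0 beyond 2. Put
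$$\eta(t)=\chi(t/\varepsilon)\,t^{m-2}\big[(Kt-\varepsilon)^2-t^2\big].$$
At each point, $f^*+\eta-\alpha$ is a convex combination of $t^m$ and $t^{m-2}(Kt-\varepsilon)^2$. It vanishes at $0$ because $m\ge3$. For large $n$ we have $(Kt-\varepsilon)^2\le2t$ on $[\varepsilon^2,2\varepsilon]$, and there is no node in $(0,\varepsilon^2)$. Hence $f^*+\eta$ satisfies the discrete constraints.

The coefficient of $t^{m-1}$ in $\eta$ is $-2K\varepsilon$, and $\|\eta\|^2\le C_K\varepsilon$. The variational inequality for $f_n^*$ and (3.1) give
$$0\le\langle f^*+e_n,\ \eta-e_n\rangle\le-bK\varepsilon+\sqrt{\kappa C_K}\,\varepsilon .$$
Thus $\kappa\gtrsim1$. ∎

Proof of ii). Put
$$\beta=\frac{t^{m-1}}{\lambda_{m-1}(m-1)!}+\frac{t^m}{m!},\qquad \alpha=\beta-\frac{(t-\xi)^m}{m!},\qquad R=\beta-\frac{(t-\xi)_+^m}{m!}.$$
Then $R$ is feasible and $\langle R,\eta\rangle=\eta^{(m-1)}(\xi)$. All feasible functions have the same derivative of order $m-1$ at $\xi$, so $f^*=R$.

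The function $R^{(m)}$ is a step function with a unit jump at $\xi$, while $f_n^{*(m)}$ is a polynomial of degree less than $m$ on each cell. By scaling, their squared $L^2$ distance on a cell of length $\Delta$ centred at $\xi$ is at least a constant times $\Delta$. ∎

**4. A bound for the multiplier.** In Section 5 we open the gap $g=\beta-\alpha$ to a positive function $w$, so that a multiplier $\mu$ exists. The cost of closing it again is estimated here.

There are two cases. In the *interior* case, $I=(-2,2)$ and $\omega(x)=1$. In the *boundary* case, $I=[0,2)$ and $\omega(x)=x$. For $\delta>0$ put $\rho=\delta\sqrt\omega+\delta^2$. Let $I_r=I\cap[-r,r]$.

A *system* consists of functions $u,v\ge0$, $w=u+v$, $g$, $\varphi$ and a measure $\mu$ on $I$, with the following properties.

(a) $\|u\|_{m,\infty}+\|v\|_{m,\infty}+\|g\|_{m,\infty}+\|\varphi\|_\infty\lesssim1$, and $|w^{(m+1)}|+|g^{(m+1)}|+|\varphi'|\lesssim1/\omega$.

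(b) The measure $\mu$ is complementary, and (2.3) holds for $\eta$ compactly supported in $I$. In the boundary case an error $\lesssim\sum_{j<m}|\eta^{(j)}(0)|$ is allowed.

(c) $|g|+\rho^m\lesssim w$, and $w(t)\lesssim w(x)$ whenever $|t-x|\le\rho(x)$.

These conditions imply $\delta\lesssim1$. They are preserved when $u$ and $v$ are exchanged and $\mu,\varphi$ are replaced by $-\mu,\ -w^{(m)}-\varphi$. Constants in this section depend only on $m$ and on the constants in (a)–(c). The weight to be integrated is

$$h=\delta^2|g'|+\sum_{j=2}^{m-1}\rho^j|g^{(j)}|+\rho^m.\tag{4.1}$$

Call $z_0<\dots<z_k$ *alternating* if they are in turn zeros of $u$ and of $v$, beginning with either. Let $p_i$ be the one of $z_{i-1},z_i$ at which $u$ vanishes, and put
$$P(t)=\prod_{i=1}^k(t-p_i),\qquad\Omega(t)=\prod_{i=0}^k(t-z_i).$$
A zero of $u$ interior to $I$ is at least double, so the $p_i$ are zeros of $u$ counted with multiplicity.

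For $k\le m-1$, the quotient $\tilde u=u/P$ is the divided difference $u[p_1,\dots,p_k,t]$. It is therefore bounded and has bounded Lipschitz constant. It vanishes at $z_0$, or at $z_k$, if that point is a zero of $u$ interior to $I$. Define $Q$ and $\tilde v$ from $v$ in the same way.

**Lemma 3.** *Let $z_0,\dots,z_k$ be alternating, $1\le k\le m-1$, and suppose that*
$$\omega\,uv\lesssim\Omega^2\quad\text{on }[z_0,z_k].\tag{4.2}$$
*Then $h(z_i)\lesssim\delta\,|\Omega'(z_i)|$ for every $i$.*

Proof. Let $x=z_i$, and let $S$ be the segment joining $x$ to the nearest other $z_j$. Let $\ell$ be its length, and put $d=\omega(x)+\ell$. For either end $y$ of $S$,
$$\Psi:=\prod_{z_j\ne y}(|y-z_j|+\ell)\approx|\Omega'(x)|.$$
By (c) and (2.1),

$$|u^{(j)}(t)|+|v^{(j)}(t)|\lesssim w(y)\rho(y)^{-j}\qquad(j<m,\ |t-y|\le\rho(y)).\tag{4.3}$$

One of $u,v$ falls from $w(y)$ to $0$ along $S$, so $\ell\gtrsim\rho(y)$. Consequently

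$$\delta d\lesssim\ell,\qquad \delta^2\ell+\rho(x)^2\lesssim\delta^2d.\tag{4.4}$$

We claim that

$$u\lesssim\frac{\ell^2\Psi}{\delta d}\quad\text{on }S.\tag{4.5}$$

Granting this, the same bound holds for $v$ by symmetry, and hence for $|g|$. It also holds for $\ell^m$, since $\ell^m\lesssim\ell\Psi$. Then (2.1) and (4.4) give
$$h(x)\lesssim(\delta^2\ell+\rho(x)^2)\frac{\Psi}{\delta d}\lesssim\delta\Psi,$$
which proves the lemma.

To prove (4.5), let $y$ be the end of $S$ at which $u$ vanishes. The ends of the intervals $[z_{j-1},z_j]$ farther from $y$ run through all the points $z_j\ne y$. Hence $|P|\le\Psi$ on $S$, and
$$u\le|P\,\tilde u(y)|+C\ell\Psi\quad\text{on }S.$$
The last term is admissible by (4.4). For the first, put $q(z)=|y-z|/(|y-z|+\ell)$, so that $|\Omega'(y)|=\Psi\prod_{z_j\ne y}q(z_j)$. There are three cases.

*The point $y$ is $z_0$ or $z_k$ and is interior to $I$.* Then $\tilde u(y)=0$.

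*The point $y$ lies in $(z_0,z_k)$.* Then $m\ge3$. Letting $t\to y$ in (4.2) gives $\omega(y)u''(y)w(y)\lesssim\Omega'(y)^2$. By (4.3), $w(y)\gtrsim\delta^2\omega(y)u''(y)$. Hence $u''(y)\lesssim|\Omega'(y)|/(\delta\omega(y))$, and on $S$
$$|P\,\tilde u(y)|\le\frac{\ell^2u''(y)}{\prod_{p_j\ne y}q(p_j)}\lesssim\frac{\ell^2\Psi}{\delta\,\omega(y)}\cdot\frac{\prod_{z_j\ne y}q(z_j)}{\prod_{p_j\ne y}q(p_j)}.$$
Each $p_j\ne y$ is at least as far from $y$ as the nearer end of $[z_{j-1},z_j]$. These nearer ends run through all the points except $y,z_0,z_k$. The last ratio is therefore at most $q(z_0)\lesssim\omega(y)/d$, as required.

*The point $y$ is the boundary point $0$.* Now (4.2) gives $u'(0)w(0)\lesssim\Omega'(0)^2$, and (4.3) gives $w(0)\gtrsim\delta^2u'(0)$. So $u'(0)\lesssim|\Omega'(0)|/\delta$. The same comparison of products gives
$$|P\,\tilde u(0)|\le\frac{\ell\,u'(0)}{\prod_{p_j\ne0}q(p_j)}\lesssim\frac{\ell\Psi}{\delta}.$$
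This suffices, since $d\approx\ell$. ∎

**Lemma 4.** *If $\max_{j<m}|w^{(j)}(0)|\gtrsim1$, then $\int_{I_c}h\,d|\mu|\lesssim\delta$ for some $c\gtrsim1$.*

Proof. Suppose $I_{2r}$ contains $m+1$ alternating points. Then $u$ and $v$ each have $m$ zeros there, and Rolle's theorem gives $|w^{(j)}(0)|\lesssim r$ for all $j<m$. Fix $r\approx1$, $r\le\frac12$, so small that this is impossible.

The zero sets of $u$ and $v$ are closed and disjoint. If they do not meet $I_r$, there is nothing to prove. Otherwise their points in $I_r$ form $k+1\le m$ consecutive blocks of alternating type. Let $s_1,\dots,s_k$ be the midpoints of the gaps between the blocks. Choose the sign of $\psi=\pm\prod(t-s_i)$ so that $\psi\mu\ge0$ on $I_r$. Testing (b) with $\psi$ times a cutoff gives
$$\int_{I_{r/2}}|\psi|\,d|\mu|\lesssim1.$$

It remains to show that $h(x)\lesssim\delta|\psi(x)|$ at each zero $x\in I_r$ of $uv$. If $k=0$, this follows from $h\lesssim\delta^2$. Otherwise take $x$ together with the point nearest to $x$ in each other block. This alternating sequence has $|\Omega'(x)|\le2^k|\psi(x)|$, so by Lemma 3 we need only verify (4.2). Since $PQ\,(t-z_0)(t-z_k)=\Omega^2$, we must show that

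$$\omega\,|\tilde u\tilde v|\lesssim(t-z_0)(z_k-t)\quad\text{on }[z_0,z_k].\tag{4.6}$$

One of $\tilde u,\tilde v$ vanishes at $z_k$. This gives (4.6) if $z_0$ is the boundary point, since then $\omega=t-z_0$. If $z_0$ is interior and of the opposite type to $z_k$, the other quotient vanishes at $z_0$, and again (4.6) follows.

We may therefore assume that $z_0$ and $z_k$ are interior zeros of $u$. Then $\tilde u=(t-z_0)(t-z_k)E$, where $E$ is a divided difference of $u$ of order $k+2$. We have $E\ge0$, because $P\,(t-z_0)(t-z_k)$ is a square. It suffices to prove that $E\lesssim1/\omega$.

This is clear if $k+2\le m$. In the boundary case with $z_k\ge2z_0$, it follows from $|\tilde u|\lesssim\min(t-z_0,z_k-t)$. There remains the case where $k=m-1$ and $\omega\approx\omega_0:=\omega(z_0)$ on $[z_0,z_k]$. Here we use the sign of the multiplier to show that, as a distribution,

$$u^{(m+1)}\le C/\omega_0\quad\text{on }(z_0,z_k).\tag{4.7}$$

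Let $\zeta\ge0$ be smooth and supported in $(z_0,z_k)$. Let $\eta$ solve $\eta^{(m-1)}=\zeta$ and vanish at $s_1,\dots,s_{m-1}$. By Newton's formula, $\eta$ is a nonnegative multiple of $\prod(t-s_i)$ at each point. There are no further blocks in $I_{2r}$, and the last block consists of zeros of $u$. Hence $\eta\mu\ge0$ on $I_{2r}$.

Take a cutoff $\chi\ge0$ equal to 1 on $[z_0,z_k]$, with $|\chi^{(j)}|\lesssim\omega_0^{-j}$. Choose its support in the interior of $I_{2r}$ and of length $\lesssim\omega_0$. By Rolle's theorem, $|\eta^{(j)}|\lesssim\omega_0^{m-2-j}\|\zeta\|_1$ on this support for $j\le m-2$. Since $\chi'\zeta=0$, it follows that
$$\|(\chi\eta)^{(m)}-\zeta'\|_1\lesssim\|\zeta\|_1/\omega_0.$$
By (a) and (b),
$$0\le\int\chi\eta\,d\mu\le\int u^{(m)}\zeta'+C\|\zeta\|_1/\omega_0 .$$
This is (4.7). Thus $u^{(m)}-Ct/\omega_0$ is nonincreasing on $(z_0,z_k)$, and so $E\lesssim1/\omega_0$. ∎

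We remove the hypothesis of Lemma 4 by changes of scale, in the manner of Fefferman and Phong [6]. Let $x_0\in I_1$, $0<s\le\omega(x_0)/4$ and $0<e\le1$. Put
$$\bar u(t)=\frac{u(x_0+st)}{es^m},\qquad\bar\varphi(t)=\frac{\varphi(x_0+st)-\varphi(x_0)}e,\qquad\bar\delta=\frac{\rho(x_0)}s .$$
Transform $v,w,g$ like $u$, and let $\bar\mu$ be $s^{m-1}/e$ times the image of $\mu$. Suppose that $w\lesssim es^m$ for $|x-x_0|\le3s$, and that one of the following holds:

- $e=1$;
- $e=s$ and $|w^{(m+1)}|+|g^{(m+1)}|+|\varphi'|\lesssim1$.

Then the barred objects form an interior system. Indeed, (a) follows from (2.1) and, when $e=s$, from Lemma 2 ii). Condition (b) is invariant. For (c), note that $\bar\delta^m\lesssim\bar w\lesssim1$, so that $\bar\rho\approx\bar\delta\approx\rho/s$, and apply the original condition a bounded number of times.

Also $h\lesssim s^m\bar h$. Thus

$$\int_{|t|\le c}\bar h\,d|\bar\mu|\lesssim\bar\delta\quad\text{implies}\quad\int_{|x-x_0|\le cs}h\,d|\mu|\lesssim e\,\rho(x_0).\tag{4.8}$$

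**Lemma 5.** *Every system satisfies $\int_{I_1}h\,d|\mu|\lesssim\delta$.*

Proof. *Step 1.* Consider an interior system with $\max_{j\le m}|w^{(j)}(0)|\gtrsim1$. We prove the bound on a fixed neighbourhood of $0$. By Lemma 4 we may assume that $|w^{(m)}|\gtrsim1$ on a fixed interval $B=[-c,c]$, $c\le\frac12$.

Let $x_*$ minimize $|w^{(m-1)}|$ on $B$, and put
$$\sigma(x)=\max_{j<m}|w^{(j)}(x)|^{1/(m-j)}.$$
Then $\sigma\gtrsim\delta$, and $\sigma(x)\gtrsim|x-x_*|$ on $B$. Taylor's formula gives $\sigma(x)\lesssim\sigma(y)+|x-y|$. Hence $\sigma(x)\approx\sigma(x_*)+|x-x_*|$ on $B$.

Divide $B$ into the core $|x-x_*|\le\sigma(x_*)$ and the shells $R\le|x-x_*|\le2R$, where $R=2^i\sigma(x_*)$, $i\ge0$. At any $x\in B$, rescale with $e=1$ and $s$ a small fixed multiple of $\sigma(x)$. Lemma 4 applies to the rescaled system. By (4.8), the core and each shell contribute $O(\delta)$.

Call a shell *good* if $w\ge\kappa R^m$ on it. For a small fixed $\kappa$, at most $2m$ shells fail to be good. Otherwise we could choose points $x_0,\dots,x_m$ in nonadjacent shells with $w(x_i)<\kappa|x_i-x_*|^m$. They satisfy $|x_i-x_j|\ge|x_i-x_*|/2$ for $j\ne i$. Hence
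$$|w[x_0,\dots,x_m]|\le(m+1)2^m\kappa,$$
which contradicts $|w^{(m)}|\gtrsim1$.

Within distance $R$ of a shell, the $j$th derivatives of $u,v,g$ are $O(R^{m-j})$, so $h\lesssim\delta^2R^{m-2}$. Since $(v-u)\mu=w|\mu|$, testing (b) with $v-u$ times a cutoff gives $\int w\,d|\mu|\lesssim R$ over the shell. A good shell thus contributes $O(\delta^2/R)$. These contributions sum to $O(\delta)$.

*Step 2.* Consider any interior system. For $|x|\le1$ put
$$s=c\max_{j\le m}|w^{(j)}(x)|^{1/(m+1-j)},$$
where $c$ is fixed so that $s\le\frac14$. Then $w\lesssim s^{m+1}$ within distance $3s$ of $x$. Rescale at $x$ with $e=s$. Step 1 applies to the rescaled system. By (4.8), $x$ lies in an open interval whose contribution is at most $C\delta$ times its length. Choose finitely many of these intervals which cover $[-1,1]$, with no point in more than two, and add.

*Step 3.* Consider a boundary system, and put $s_0=c\,\sigma(0)$, with $c$ fixed so that $s_0\le1$. Then $s_0\gtrsim\delta^2$ and $w(x)\lesssim(s_0+x)^m$. The dilation $\bar u(t)=s_0^{-m}u(s_0t)$, $\bar\varphi(t)=\varphi(s_0t)$ gives a boundary system with $\bar\delta=\delta/\sqrt{s_0}$, to which Lemma 4 applies. Hence an interval $[0,c's_0]$ contributes $O(s_0\bar\delta)=O(\delta)$.

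For $c's_0\le x\le1$, rescale at $x$ with $s=x/4$ and $e=1$. By Step 2 and (4.8), the interval $[3x/4,5x/4]$ contributes $O(\rho(x))=O(\delta\sqrt x)$. Sum over a geometric sequence of such intervals. ∎

**5. Convergence of the discrete solutions.** We open the gap with the Bernstein–Durrmeyer operator
$$M_Nf(x)=(N+1)\sum_{k=0}^Np_{N,k}(x)\int_0^1p_{N,k}f,\qquad p_{N,k}(x)=\binom Nkx^k(1-x)^{N-k}.$$
In this section $N>m$, $\delta=N^{-1/2}$, and
$$\rho(x)=\delta\sqrt X,\qquad X=x(1-x)+\delta^2.$$
Note that $|\rho'|\le\frac12$.

We use the following known facts [3], [4]. The operator $M_N$ is positive and preserves constants. Its moments satisfy

$$|M_N(t-x)(x)|\le\delta^2,\qquad M_N(|t-x|^j)(x)\le C_j\rho(x)^j.\tag{5.1}$$

Its derivatives are
$$(M_Nf)^{(j)}(x)=\frac{(N+1)!\,N!}{(N-j)!\,(N+j)!}\sum_{k=0}^{N-j}p_{N-j,k}(x)\int_0^1p_{N+j,k+j}\,f^{(j)}.$$
The kernel in this formula has integral at most 1 in each variable. In $t$ it has integral $1-O(\delta^2)$, and first absolute moment $O(\delta)$ about $x$. Hence, for $j\le m+1$ and $k\le m$,

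$$\|(M_Nf)^{(j)}\|_{L^p}\le\|f^{(j)}\|_{L^p}\quad(p=2,\infty),\qquad\|M_Nf-f\|_{k,\infty}\lesssim\delta\|f\|_{k+1,\infty}.\tag{5.2}$$

Differentiation gives $|(\rho^m)^{(j)}|\lesssim\rho^mX^{-j}$, and therefore

$$\|\rho^m\|_{m-1,\infty}\lesssim\delta^2,\qquad|(\rho^m)^{(m)}|\lesssim\delta X^{-1/2}\le1,\qquad|(\rho^m)^{(m+1)}|\lesssim1/X.\tag{5.3}$$

**Lemma 6.** *Let $\|f\|_{m,\infty}\lesssim1$ and $x\in[0,1]$.*

*i) If $f\ge0$ and $|y-x|\lesssim\rho(x)$, then $f(x)+M_Nf(y)\lesssim M_Nf(x)+\rho(x)^m$.*

*ii) There are constants $\varepsilon_0,K>0$ with the following property. If $f\ge0$ at the nodes, and every $t\in[0,1]$ is within $\varepsilon_0(\rho(x)+|t-x|)$ of a node, then $M_Nf(x)\ge-K\rho(x)^m$.*

Proof. Write $\rho=\rho(x)$, $\tau=(t-x)/\rho$, and $H=\rho^m+\sum_{j<m}\rho^j|f^{(j)}(x)|$. By Taylor's formula,

$$|f(t)|\lesssim H(1+|\tau|)^m,\qquad\rho|f'(t)|\lesssim H(1+|\tau|)^{m-1}.\tag{5.4}$$

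The kernel of $M_N$ at $x$ is at most $(N+1)\max_kp_{N,k}(x)\lesssim1/\rho$. In the variable $\tau$ it is therefore a bounded probability density. By (5.1), half its mass lies in a fixed interval. On that interval a polynomial of degree less than $m$, with coefficient norm 1, is small only on a set of small measure. Applying this to the Taylor polynomial of $f$ gives
$$H\lesssim M_N|f|(x)+\rho^m.$$
Together with (5.1) and (5.4), this proves i).

In ii), (5.4) shows that the negative part of $f$ satisfies $f_-\lesssim\varepsilon_0H(1+|\tau|)^m$. Thus
$$M_Nf(x)=M_N|f|(x)-2M_Nf_-(x)\ge(c-C\varepsilon_0)H-C\rho^m.$$
Take $\varepsilon_0$ small. ∎

Proof of Theorem 2. The first inequality in (1.4) follows from $\langle f_n^*,f^*-f_n^*\rangle\ge0$. By homogeneity we may take $A=1$. Since $J(f^*)\le J(\alpha)\lesssim1$, we may suppose the mesh small. Put $g=\beta-\alpha$ and $u_n=f_n^*-\alpha$. By Lemma 2 i), $\|u_n\|_{m,\infty}\lesssim1$.

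*Part i).* Let $K$ be the constant of Lemma 6 ii) for $u_n$ and $g-u_n$. Put
$$w_\delta=M_Ng+2K\rho^m,\qquad F(\delta)=\min\{J(\alpha+u):0\le u\le w_\delta\},$$
and let $u_\delta$ be the minimizer. We compare $F(\delta)$ first with $J(f^*)$ and then with $J(f_n^*)$.

The function $w_\delta/2$ is strictly feasible. The Kuhn–Tucker theorem therefore gives a complementary measure $\mu$ with $\langle\alpha+u_\delta,\eta\rangle=\int\eta\,d\mu$. Put $\varphi=\alpha^{(m)}+\Phi_{\alpha+u_\delta}$. After fixed affine changes of variable, these objects form boundary systems on $[0,\frac23)$ and $(\frac13,1]$, and an interior system on $(\frac16,\frac56)$. Condition (a) follows from Lemma 2 i), (5.2) and (5.3). Condition (b) follows from (2.2), and (c) from Lemma 6 i). So Lemma 5 gives $\int_0^1h\,d|\mu|\lesssim\delta$.

For $N$ divisible by 4, Taylor's formula and (5.1) give $|w_{2\delta}-w_\delta|\lesssim h$. By convexity of $J$,

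$$F(\delta)-F(2\delta)\le2\int(u_\delta-u_{2\delta})\,d\mu\le2\int(w_{2\delta}-w_\delta)\,d\mu^-\lesssim\delta.\tag{5.5}$$

As $\delta\to0$, $w_\delta\to g$ uniformly. Weak limits of $\alpha+u_\delta$ therefore satisfy (1.2), and $J(f^*)\le\liminf F(\delta)$. Summing (5.5) over $\delta/2,\delta/4,\dots$, we obtain

$$J(f^*)\le F(\delta)+C\delta.\tag{5.6}$$

Every $t$ is within $\Theta\sqrt{t(1-t)}+\Theta^2$ of a node, and $\rho(t)\le\rho(x)+|t-x|$. We can therefore choose $N$ so that $\delta\approx\Theta$ and the mesh condition of Lemma 6 ii) holds for every $x$. Applied to $u_n$ and $g-u_n$, that lemma shows that
$$\hat u=M_Nu_n+K\rho^m$$
satisfies $0\le\hat u\le w_\delta$.

Write $\hat f=\alpha+\hat u=M_Nf_n^*+(\alpha-M_N\alpha)+K\rho^m$. By (5.2) and (5.3),
$$\|\hat f\|_{m,\infty}\lesssim1,\qquad\|\hat f-f_n^*\|_{m-1,\infty}\lesssim\delta,\qquad\int(\hat f^{(m)})^2\le\int(f_n^{*(m)})^2+C\delta.$$
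Apply (2.2) to $J(\hat f)-J(f_n^*)=\langle\hat f+f_n^*,\hat f-f_n^*\rangle$, and integrate the term containing $\Phi$ by parts. This gives

$$F(\delta)\le J(\hat f)\le J(f_n^*)+C\delta.\tag{5.7}$$

Together with (5.6), this proves i).

*Part ii).* Use instead $w_\delta=g+\delta^2$. Lemma 7 of the Appendix, applied from each end, gives $|\mu|([0,1])\lesssim1/\delta$. So (5.5) and (5.6) hold again. The functions $u_n$ and $g-u_n$ are nonnegative at the nodes and have bounded second derivatives, so both are at least $-C\Delta^2$. For a suitable $\delta\approx\Delta$, the function $\hat u=u_n+\delta^2/2$ lies between $0$ and $w_\delta$. This gives (5.7).

*Part iii).* Return to the $w_\delta$ and $\hat u$ of part i), and let constants depend on $\gamma$. On $[\gamma/2,1-\gamma/2]$ we have $\rho\gtrsim\delta$. For a suitable $\delta\approx\Delta$, Lemma 6 ii) therefore gives $0\le\hat u\le w_\delta$ there.

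On the two remaining intervals $w_\delta\gtrsim g\gtrsim1$, and $\hat u$ violates its bounds by at most $C\Delta$. So $(1-2\kappa)\hat u+\kappa w_\delta$ lies between $0$ and $w_\delta$ everywhere, for a suitable $\kappa\approx\Delta$. This replacement changes $J(\hat f)$ by $O(\Delta)$. Thus $F(\delta)\le J(f_n^*)+C\Delta$, and (5.6) completes the proof. ∎

**Appendix. The multiplier for $m=2$**

**Lemma 7.** *Let $m=2$. Suppose that (a) and (b) hold in the boundary case with $g=0$, that $|w'''|+|\varphi'|\lesssim1$, and that $w\gtrsim\delta^2$. Then $|\mu|([0,1])\lesssim1/\delta$.*

Proof. Suppose that near an interval of length $O(\ell)$, the zeros of $u$ are at distance $\gtrsim\ell$ from those of $v$. Testing (b) with bumps of width $c\ell$ shows that $|\mu|$ gives this interval mass $O(1/\ell)$.

Of any two zeros of opposite type, at least one is double. If they are at distance $\ell$, then at the other one $\delta^2\lesssim w\lesssim\ell^2$. So the part of $[0,1]$ within $O(\delta)$ of $0$ has mass $O(1/\delta)$.

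Cover the rest by the intervals $[3x/4,5x/4]$, where $x=(2/3)^i\ge4\delta$. For $y\in[x/2,3x/2]$ and $|t|\le\delta$,
$$w(y+t)\le2w(y)+Ct^2\lesssim w(y).$$
So (c) holds there with $\rho$ replaced by $\delta$. We may therefore use (4.8) and Lemma 5, with $s=x/4$, $\rho=\delta$ and $h=\delta^2$. Let $W=\sup_{[0,2x)}w$, and fix $K$ large and $\kappa$ small. There are three cases.

*First, $W\le Kx^3$.* Taking $e=s$ shows that the interval has mass $O(x/\delta)$. These masses sum to $O(1/\delta)$.

*Second, $W>Kx^3$ and $w\ge\kappa W$ on $[x/2,3x/2]$.* After rescaling, Lemma 2 ii) gives $|u'|\lesssim W/x$ there. Zeros of opposite type are then at distance $\gtrsim x$, and the mass is $O(1/x)$. These masses also sum to $O(1/\delta)$.

*Third, $W>Kx^3$ and $w<\kappa W$ somewhere in $[x/2,3x/2]$.* The nonnegative function $w(xt)/W$ has supremum 1 on $[0,2)$, and is within $O(1/K)$ of its quadratic Taylor polynomial at $0$. By compactness, for $K$ large and $\kappa$ small, this polynomial is close to some $b(t-\xi)^2$ with $b\approx1$ and $\frac12\le\xi\le\frac32$. Hence $w(0)\approx W\approx w''(0)x^2$. This determines $x$ up to a constant factor, so the case occurs a bounded number of times. It also gives $W\lesssim x^2$, and taking $e=1$ bounds each such mass by $O(1/\delta)$. ∎

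**References**

[1] S. C. Brenner, L.-Y. Sung, H. Zhang and Y. Zhang, A quadratic $C^0$ interior penalty method for the displacement obstacle problem of clamped Kirchhoff plates, SIAM J. Numer. Anal., 50 (2012), pp 3329-3350.

[2] J. W. Daniel, Convergence of a discretization for constrained spline function problems, SIAM J. Control, 9 (1971), pp 83-96.

[3] M. M. Derriennic, Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés, J. Approx. Theory, 31 (1981), pp 325-343.

[4] Z. Ditzian and K. Ivanov, Bernstein-type operators and their derivatives, J. Approx. Theory, 56 (1989), pp 72-90.

[5] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z., 86 (1964), pp 41-44.

[6] C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, Proc. Nat. Acad. Sci. U.S.A., 75 (1978), pp 4673-4674.

[7] L. Grammont, F. Bachoc and A. F. López-Lopera, Error bounds for a kernel-based constrained optimal smoothing approximation, arXiv:2407.09040, 2024.

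[8] K. Ritter, Generalized spline interpolation and non-linear programming, in Approximations With Special Emphasis on Spline Functions, I. J. Schoenberg, ed., Academic Press, 1969, pp 75-118.

[9] A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math., 187 (2001), pp 59-137.

[10] G. Still, Discretization in semi-infinite programming: the rate of convergence, Math. Programming, 91 (2001), pp 53-69.

[11] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10 (2000), pp 1228-1248.

[12] G. Wahba, On the minimization of a quadratic functional subject to a continuous family of linear inequality constraints, University of Wisconsin, Department of Statistics Technical Report 282, 1971; SIAM J. Control, 11 (1973), pp 64-79.
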